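\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newenvironment{proof}{\emph{Proof.}}{\hfill$\square$\par}
\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathbb B}

\begin{document}

\title{Infinite-Horizon Averaging of Bounded Geometrically Periodic Systems at Almost Every Uncertainty Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how long the averaging approximation of an uncertain geometrically periodic system remains valid when no asymptotic stability is assumed. We consider a Lipschitz, convex-valued differential inclusion in $\mathbb R^n$, $n\ge2$, driven by one monotone phase with set-valued frequency. It is subject to an additive uncertainty $\delta U$, where $U$ is a compact convex neighbourhood of the origin. The only dynamical hypothesis is that the averaged funnel from the given initial set is bounded at some level $\bar\delta$.
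First, we show that for almost every $\delta\in(0,\bar\delta)$ the averaged funnel converges to a stationary pattern, at a polynomial rate with exponent $1/(n(n-1))$ up to a logarithm.
Next, we prove that for almost every such $\delta$ the original and the averaged funnels stay $O(\eps^{1/n^2}\log^2(1/\eps))$ close in the Hausdorff metric for all time, and that the error eventually falls to $O(\eps^{1/n}\log(1/\eps))$.
We then construct, in each dimension $n\ge2$, a Lipschitz system with polyhedral $U$ for which all three exponents are optimal at almost every level in an interval.
Finally, on a compact convex invariant domain, we show that the funnels contract exponentially exactly when their dependence on the level is Lipschitz uniformly in time and in the initial state.
\end{abstract}

\section{Introduction}

Flapping, swimming and walking are produced by fast cycles whose small effects add up to a slow motion. Averaging removes the cycle and keeps the slow motion, and it is a standard design tool for such locomotors \cite{Sanders,Vela}. In practice, neither the forces nor the duration of a cycle is known exactly. Qian and Fang \cite{QF} therefore indexed the cycle by a phase and modelled both the state and the phase by differential inclusions. In these geometrically periodic systems, the object to be approximated is the funnel, whose cross-section at a given time is the set of all reachable states.

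On time intervals of length $O(1/\eps)$, where $\eps$ is the ratio of the two time scales, the averaging of inclusions is well understood \cite{Plotnikov,Gama,Bright}. A gait, however, is meant to be kept up indefinitely. To our knowledge, the general estimates available on the whole half-line all rest on a stability hypothesis. Banfi's theorem \cite{Banfi} and its set-valued versions \cite{Plotnikov,Gama} require asymptotic stability of the averaged motion. The infinite-horizon statements of \cite{QF} assume attraction to a point or to a set, and in the second case they bound the error only by a constant. The recent framework of \cite{Schuh} assumes that the limit process is contractive.

For differential equations, some hypothesis of this kind is needed. If the averaged motion is a rotation, a second-order shift of its frequency eventually separates it from the true motion by a distance of order one. For funnels, however, stability is hard to verify. One must show that trajectories approach the limit set, and also that they fill it.

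Another line of work treats the size of the uncertainty as a parameter. Under an inner-pair condition, control sets depend continuously on this parameter outside a countable set \cite{CK,Gayer}, although jumps do occur \cite{LRR}. Related continuity results hold for inflated attractors \cite{KK} and for residual parameter values in families of attractors \cite{HOR}. These results concern limit sets and are qualitative. Rates are obtained from an assumed rate of attraction or robustness gain \cite{Grune}. In the averaging theorem of Neishtadt \cite{Neishtadt}, a rate is obtained by discarding a small set of initial states, but the horizon remains $O(1/\eps)$.

In this paper we show that full-dimensional uncertainty can take the place of stability. Funnels increase with the uncertainty level, so at most levels a small change of the level sweeps only a small volume. Using monotonicity in a parameter in this way recalls Struwe's trick \cite{Struwe}. Our main observation is that the swept volume also limits the duration of transients. A trajectory that stays long in a thin layer must nearly close up, and the resulting loop can be either erased or repeated.

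The main contributions are the following. The first two concern Lipschitz convex-valued systems in dimension $n\ge2$, with an additive uncertainty $\delta U$, $0\in\operatorname{int}U$, and a bounded averaged funnel.
\begin{enumerate}
\item For each compact initial set and almost every $\delta$, averaging is valid on $[0,\infty)$ with an error of order $\eps^{1/n^2}$. The averaged funnel converges to a pattern at the rate $s^{-1/(n(n-1))}$ in the slow time $s$, and the ultimate error has order $\eps^{1/n}$. All three bounds carry logarithmic factors (Theorem~\ref{th:main}).
\item None of the three exponents can be increased in this class, in any dimension $n\ge2$ (Theorem~\ref{th:sharp}).
\item On a compact convex invariant domain, exponential contraction of the funnels is equivalent to Lipschitz dependence on the level, uniformly in time and in the initial state. It restores the accuracy $O(\eps)$ (Theorem~\ref{th:contr}).
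\end{enumerate}

The paper is arranged as follows. Section II defines the averaged system and converts the averaging error into a change of level. Section III proves the infinite-horizon estimates, and Section IV proves that their exponents are optimal. Section V treats contraction, Section VI gives an application to funnel computation, and Section VII concludes.

\section{Geometric Averaging Approximation}

We study the system
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x&\in\eps\big(X(\phi,x)+\delta U\big), & x(0)&\in R_0,\\
\dot\phi&\in\Omega(x), & \phi(0)&=\phi_0,
\end{aligned}
\end{equation}
where $x\in\mathbb R^n$, $n\ge2$, $\phi\in\mathcal S^1$, and $R_0$ is nonempty and compact. We call $\delta>0$ the \emph{uncertainty level}. Solutions are absolutely continuous, and $\mathcal R^{\eps,\delta}_t$ denotes the set of all their values $x(t)$. We write $\B$ for the closed Euclidean unit ball and $d_H$ for the Hausdorff distance.

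\begin{Assumption}\label{as:1}
The map $X$ has nonempty compact convex values. It is bounded, Borel measurable in $\phi$, and Lipschitz in $x$ uniformly in $\phi$. The set $\Omega(x)$ is a closed interval with Lipschitz endpoints, contained in $[m,M]$, where $m>0$. The set $U$ is compact and convex, and $r\B\subset U$ for some $r>0$.
\end{Assumption}

\begin{Definition}[Averaged map]
The set $F(x)$ consists of all the vectors
\begin{equation}\label{eq:F}
\frac{\int_0^{2\pi}k(\varphi)v(\varphi)\,{\rm d}\varphi}{\int_0^{2\pi}k(\varphi)\,{\rm d}\varphi},
\end{equation}
where $k$ and $v$ are measurable, $1/k(\varphi)\in\Omega(x)$, and $v(\varphi)\in X(\varphi,x)$. For $a\ge0$ we put $F_a=F+aU$.
\end{Definition}

The admissible pairs $(k,kv)$ form a compact convex set that is Lipschitz in $x$. Its Aumann integral has the same properties \cite{Aubin}. The set $F(x)$ is the image of this integral under the perspective map $(\alpha,w)\mapsto w/\alpha$, with $\alpha\ge2\pi/M$. Hence $F$ is bounded, has compact convex values, and is Lipschitz with some constant $\lambda$.

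\begin{Remark}
Formula \eqref{eq:F} is the average over fast trajectories used in \cite{Gaitsgory,Grammel}. When $\Omega$ is single-valued, it equals the Aumann mean of $X(\cdot,x)$ used in \cite{QF}. Otherwise the weight $k$ is necessary. For $X=\{e_1\cos\phi\}$ and $\Omega=[1,2]$ the Aumann mean is zero, but lingering where $\cos\phi>0$ produces the mean velocity $2\eps e_1/(3\pi)$. For this reason we do not rely on the estimates of \cite{QF}.
\end{Remark}

In the slow time $s=\eps t$, the averaged system at level $a$ is
\begin{equation}\label{eq:av}
y'\in F_a(y).
\end{equation}
Its solutions are called \emph{$a$-solutions}. Let $R^a_s(K)$ be the set that they reach at time $s$ from a compact set $K$, and let $R^a_s=R^a_s(R_0)$. These sets are compact and increase with $a$. Filippov's theorem \cite{Aubin} gives
\begin{equation}\label{eq:fil}
d_H\big(R^a_s(K),R^{a'}_s(K')\big)\le e^{\lambda s}\big(d_H(K,K')+s\,u_0|a-a'|\big),
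\end{equation}
where $u_0=\max_{u\in U}|u|$.

Our first result compares the two systems cycle by cycle, as in the classical theory. The error of each cycle is absorbed into the level, so the errors do not accumulate.

\begin{Theorem}[Bracketing]\label{th:br}
Let Assumption~\ref{as:1} hold and let $\delta>0$. There is a constant $c$ such that, for all small $\eps$, all $\phi_0$ and all $t\ge0$,
\begin{equation}\label{eq:br}
\mathcal R^{\eps,\delta}_t\subset R^{\delta+c\eps}_{\eps t}+c\eps\B,\qquad
R^{\delta-c\eps}_{\eps t}\subset\mathcal R^{\eps,\delta}_t+c\eps\B .
\end{equation}
\end{Theorem}

\begin{proof}
For a solution of \eqref{eq:sys}, let $s_j$ be the slow time at which the phase completes its $j$th cycle, and let $x_j$ be the state at that time. With $\mu=2\pi\eps/m$ we have $(m/M)\mu\le s_{j+1}-s_j\le\mu$. The constants in $O(\eps)$ below depend neither on $j$ nor on $c$.

\emph{\textbf{Step 1:}} During one cycle the state moves by $O(\eps)$. Take $\phi$ as the variable of integration, with $k={\rm d}t/{\rm d}\phi$, and use the Lipschitz continuity of $X$ and $\Omega$. This gives
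\[
\frac{x_{j+1}-x_j}{s_{j+1}-s_j}\in F_\delta(x_j)+O(\eps)\B .
\]
Since $r\B\subset U$, the polygon through the points $(s_j,x_j)$ is a $(\delta+c\eps)$-solution when $c$ is large. It stays within $O(\eps)$ of $x$, which proves the first inclusion.

\emph{\textbf{Step 2:}} Any $w\in F_\delta(x_j)$ can be realized over one cycle, in the sense that
\begin{equation}\label{eq:cycle}
x_{j+1}=x_j+(s_{j+1}-s_j)\big(w+O(\eps)\big).
\end{equation}
Indeed, write $w$ as the sum of a vector \eqref{eq:F} and $\delta u$, with $u\in U$. Then solve the Carath\'eodory equation ${\rm d}x/{\rm d}\varphi=\eps\tilde k(\tilde v+\delta u)$, ${\rm d}t/{\rm d}\varphi=\tilde k$, where $\tilde k$ and $\tilde v$ are the points of $1/\Omega(x)$ and $X(\varphi,x)$ nearest to $k(\varphi)$ and $v(\varphi)$.

Let $y$ be a $(\delta-c\eps)$-solution on $[0,\infty)$, and put $x_0=y(0)$. In the cycle starting at $x_j$ we use \eqref{eq:cycle} with
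\[
w_j=\big(y(s_j+\mu)-x_j\big)/\mu .
\]
We must check that $w_j\in F_\delta(x_j)$. For $j=0$ and large $c$, this follows from convexity. If it holds for $j$, then $y$ stays within $O(\eps)$ of $x_j$ on $[s_j,s_{j+1}+\mu]$. Hence the mean $\bar v$ of $y'$ over $[s_j+\mu,s_{j+1}+\mu]$ lies in $F_{\delta-c\eps}(x_j)+O(\eps)\B$. With $\beta=(s_{j+1}-s_j)/\mu\in[m/M,1]$, we obtain
\begin{align*}
w_{j+1}&=(1-\beta)w_j+\beta\bar v+O(\eps)\\
&\in F_{\delta-\beta c\eps}(x_{j+1})+O(\eps)\B\subset F_\delta(x_{j+1})
\end{align*}
for large $c$. The construction therefore continues forever, and $|x(t)-y(\eps t)|=O(\eps)$ uniformly in $t$.
\end{proof}

\section{Convergence and Accuracy Analysis}

By Theorem~\ref{th:br}, it remains to compare the averaged funnels at nearby levels, uniformly in time. We use one dynamical hypothesis.

\begin{Assumption}\label{as:2}
For some $\bar\delta>0$, the set $\bigcup_{s\ge0}R^{\bar\delta}_s$ is contained in a closed ball $D$.
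\end{Assumption}

A \emph{broken $a$-solution} on $[0,S]$ is a concatenation of finitely many $a$-solutions separated by jumps. Jumps at $0$ and at $S$ are allowed, and the endpoints are taken before and after these jumps, respectively. Trading jumps for a larger control range is a familiar idea in the study of chain recurrence \cite{CK}. We need it in quantitative form. Put $\kappa=(1+\lambda)/r$.

\begin{Lemma}\label{le:jump}
i) Consider a broken $a$-solution of duration $S\ge1$ whose jumps in any closed interval of length $2$ have total size at most $\rho$. Then some $(a+\kappa\rho)$-solution has the same duration and the same endpoints.

ii) An $a$-solution of duration $S$, rescaled linearly to duration $S'$, is an $(a+\kappa_a|1-S/S'|)$-solution, where $\kappa_a=r^{-1}\sup_y\max_{v\in F_a(y)}|v|$.
\end{Lemma}

\begin{proof}
For a jump $\chi$ at time $\sigma$, choose an interval $[\alpha,\alpha+1]\subset[0,S]$ containing $\sigma$. Consider the function equal to $(s-\alpha)\chi$ on $[\alpha,\sigma)$, to $(s-\alpha-1)\chi$ on $(\sigma,\alpha+1]$, and to zero elsewhere. Let $\psi$ be the sum of these functions over all the jumps. Then $|\psi|\le\rho$ and $|\psi'|\le\rho$ almost everywhere. If $y$ is the broken solution, then $y+\psi$ is continuous, has the required endpoints, and satisfies
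\[
(y+\psi)'\in F_a(y+\psi)+(1+\lambda)\rho\B .
\]
This proves i). For ii), the rescaling multiplies the velocity by $S/S'$.
\end{proof}

\begin{Definition}[Level functions and pattern]
For $s\ge1$ let $\theta_s(y)=\inf\{a\ge0:y\in R^a_s\}$. Put
\[
\vartheta(y)=\inf_{s\ge1}\theta_s(y),\qquad\theta(y)=\limsup_{s\to\infty}\theta_s(y).
\]
The \emph{pattern} at level $a$ is the set $P^a=\{y:\theta(y)\le a\}$.
\end{Definition}

Thus $\vartheta(y)$ is the level needed to reach $y$ at some time, and $\theta(y)$ is the level needed to reach it at every large time.

\begin{Lemma}\label{le:theta}
Under Assumptions~\ref{as:1} and~\ref{as:2}:

i) the functions $\theta$ and $\vartheta$ are $\kappa$-Lipschitz, and are at most $\kappa\operatorname{diam}D$ on $D$;

ii) if an $a$-solution leads from $y$ to $\tilde y$, then $\theta(\tilde y)\le\max\{a,\theta(y)\}$;

iii) if an $a$-solution from $R_0$ satisfies $|y(\sigma)-y(\sigma')|\le\rho$ with $\sigma'\ge\sigma+1$, then $\theta(y(\sigma))\le a+3\kappa\rho$;

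iv) for $0<a<\bar\delta$, the pattern $P^a$ is a nonempty compact subset of $D$ and is strongly forward invariant for \eqref{eq:av}.
\end{Lemma}

\begin{proof}
Lemma~\ref{le:jump}, with one jump at the final time, shows that each $\theta_s$ is $\kappa$-Lipschitz. It vanishes on $R^0_s\subset D$, so i) follows. Concatenation gives ii).

For iii), repeat the arc from $\sigma$ to $\sigma'$, jumping back to $y(\sigma)$ after each lap. By Lemma~\ref{le:jump} i), the point $y(\sigma)$ is reached at level $a+3\kappa\rho$ at all the times $\sigma+j(\sigma'-\sigma)$, $j\ge1$. Lemma~\ref{le:jump} ii) fills the gaps between these times at a cost that tends to zero as $j\to\infty$.

A $0$-solution from $R_0$ is bounded, so iii) applies to it with arbitrarily small $\rho$. Hence $P^a\ne\emptyset$. The rest of iv) follows from i), ii) and Assumption~\ref{as:2}.
\end{proof}

Put $\rho_0=\bar\delta+\kappa\operatorname{diam}D$ and $D'=D+\rho_0\B$.

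\begin{Definition}[Regular level]
A level $\delta\in(0,\bar\delta)$ is \emph{regular} if the functions $a\mapsto\operatorname{vol}\{y\in D':\theta(y)\le a\}$ and $a\mapsto\operatorname{vol}\{y\in D':\vartheta(y)\le a\}$ both have finite derivatives at $\delta$.
\end{Definition}

Both functions are bounded and monotone, so almost every level is regular. Fix a regular $\delta$ and put $\gamma=\min\{1,1/(112\kappa)\}$. For $0<\rho\le\rho_0$, partition $\mathbb R^n$ into half-open cubes of diameter $\gamma\rho$, called \emph{cells}. Let $N(\rho)$ be the number of cells meeting the layer
\[
L_\rho=\{y\in D:|\theta(y)-\delta|\le2\rho\ \text{ or }\ |\vartheta(y)-\delta|\le2\rho\}.
\]
Each of these cells lies in the part of $D'$ where $|\theta-\delta|\le3\rho$ or $|\vartheta-\delta|\le3\rho$. By regularity, that part has volume $O(\rho)$. Therefore
\begin{equation}\label{eq:N}
N(\rho)\le C_1\rho^{1-n},\qquad 0<\rho\le\rho_0 .
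\end{equation}

\begin{Theorem}[Settling time]\label{th:settle}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $\delta$ be regular. There is a constant $C_0$ such that, for all small $\eta>0$ and all $s\ge C_0\eta^{1-n}$,
\begin{equation}\label{eq:settle}
P^{\delta-9\eta}\subset R^{\delta-\eta}_s\subset R^{\delta+\eta}_s\subset P^{\delta+9\eta}.
\end{equation}
\end{Theorem}

\begin{proof}
The proof has three steps. The first bounds the time that a solution can spend outside the pattern. The second shows that reachable points can be reached quickly. The third shows that points of the pattern can be reached at any prescribed large time.

\emph{\textbf{Step 1:}} Let $y$ be a $(\delta+\eta)$-solution from $R_0$ with $\theta(y(S))>\delta+2\eta$. By Lemma~\ref{le:theta} ii), we have $\theta(y(s))>\delta+2\eta$ on all of $[0,S]$. For $\rho=2^j\eta\le\rho_0$ with $j\ge1$, consider the integer times at which
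\[
\delta+\rho<\theta(y(s))\le\delta+2\rho .
\]
The corresponding points lie in $L_\rho$. If two of them shared a cell, Lemma~\ref{le:theta} iii) would give $\theta\le\delta+\eta+3\kappa\gamma\rho\le\delta+\rho$ at the earlier one, which is impossible. So there are at most $N(\rho)$ such times. Summing \eqref{eq:N} over $j$ gives $S\le C_1\eta^{1-n}$. Hence
\begin{equation}\label{eq:outer}
R^{\delta+\eta}_s\subset P^{\delta+2\eta}\quad\text{for } s>C_1\eta^{1-n}.
\end{equation}

\emph{\textbf{Step 2:}} We claim that there is a constant $C_2$ such that, for every $\rho>0$,
\begin{equation}\label{eq:fast}
\begin{gathered}
\vartheta(\bar y)<\delta-\rho\ \Longrightarrow\ \bar y\in R^{\delta-\rho/2}_s\\
\text{for some } s\in[1,C_2\rho^{1-n}].
\end{gathered}
\end{equation}
This is vacuous for $\rho\ge\delta$. It is therefore enough to derive it for $\rho<\delta$ from the same statement for $2\rho$.

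Take a $(\delta-\rho)$-solution from $R_0$ with $y(S)=\bar y$ and $S\ge1$. Sample it at those of the times $S,S-1,S-2,\dots$ that are at least $1$. Let $y_0$ be the latest sample with $\vartheta<\delta-2\rho$, or the earliest sample if there is none. By the statement for $2\rho$, or directly in the second case, $y_0$ is reached at level $\delta-\rho$ in a time between $1$ and $2+C_2(2\rho)^{1-n}$. All the later samples lie in $L_\rho$.

If $y_0$ is not the final sample, follow $y$ from $y_0$ for one unit of time and jump to the latest sample in the current cell. Repeat this until the final sample $\bar y$ is reached. No cell is used twice, so at most $N(\rho)$ units of time are needed. By Lemma~\ref{le:jump}, the point $\bar y$ is reached at level $\delta-\rho+3\kappa\gamma\rho\le\delta-\rho/2$. Since $n\ge2$, the total time is at most $2+(C_2/2+C_1)\rho^{1-n}$. Thus \eqref{eq:fast} holds with $C_2=2C_1+4\delta^{n-1}$.

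\emph{\textbf{Step 3:}} We claim that there is a constant $C_3$ such that, for every $\rho>0$,
\begin{equation}\label{eq:all}
\begin{gathered}
\theta(\bar y)<\delta-\rho\ \Longrightarrow\ \bar y\in R^{\delta-\rho/8}_S\\
\text{for all } S\ge C_3\rho^{1-n}.
\end{gathered}
\end{equation}
Again let $\rho<\delta$ and assume the statement for $2\rho$. Write $N=N(\rho)$. There are $(\delta-\rho)$-solutions from $R_0$ to $\bar y$ of arbitrarily long duration. By \eqref{eq:outer}, we can choose one, $y$, such that $\theta\le\delta+2\rho$ and $\vartheta\le\delta-\rho$ on its final arc of duration $2N+1$.

Suppose that $\theta<\delta-2\rho$ at some point of this arc. We apply the statement for $2\rho$ to that point and then follow $y$. This gives \eqref{eq:all} if $C_3$ is large enough.

Otherwise the final arc lies in $L_\rho$. Divide its time interval into unit intervals $I_1,\dots,I_{2N+1}$. Among the $N+1$ sets $y(I_l)$ with odd $l$, two meet a common cell. Choose $i,j$ with $j-i\ge2$ as small as possible such that $y(I_i)$ and $y(I_j)$ meet a common cell, say at times $\sigma\in I_i$ and $\sigma'\in I_j$. Put $q=j-i-1$. The arc from $\sigma$ to $\sigma'$ will be called a lap. Its duration lies in $[q,3q]$, and $1\le q\le2N$.

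For $i<l<j$, let $k_l$ be the number of cells met by $y(I_l)$. By minimality, each cell is met by at most two of these sets, so $\sum_lk_l\le2N$. During $I_l$, some cell is occupied for a total time of at least $1/k_l$. Hence $I_l$ contains a subinterval of length $\tau_l\in[1/(2k_l),1]$ at whose two ends $y$ lies in the same cell. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\sum_{i<l<j}\tau_l\ge\frac{q^2}{2\sum_lk_l}\ge\frac{q^2}{4N}.
\end{equation}

We now build a broken solution in three parts. First reach $y(\sigma)$ at level $\delta-\rho/4$, using \eqref{eq:fast} with $\rho/2$. Then make $\nu$ laps, jumping back to $y(\sigma)$ after each. Finally follow $y$ from $y(\sigma)$ to $\bar y$. The first and third parts have total duration $S_0=O(\rho^{1-n})$.

Given $S\ge S_0+42N$, take $\nu=\lfloor(S-S_0)/(\sigma'-\sigma)\rfloor$. Then $\nu q\ge12N$, and the duration falls short of $S$ by less than $3q$. In each lap and for each $l$, we may traverse the subinterval of length $\tau_l$ twice, at the cost of one more jump. By \eqref{eq:CS}, these repetitions can add a total time of at least $\nu q^2/(4N)\ge3q$, in portions of at most $1$. We insert them one at a time until the shortfall lies in $[0,1]$.

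A closed time interval of length $2$ contains at most three jumps that end laps and at most four that come from repetitions. Each has size at most $\gamma\rho$. The two parts of Lemma~\ref{le:jump} therefore give a solution from $R_0$ to $\bar y$ of duration exactly $S$, at level at most
\[
\delta-\rho/4+7\kappa\gamma\rho+\kappa_\delta/S .
\]
This is at most $\delta-\rho/8$ when $S\ge16\kappa_\delta/\rho$. Since $n\ge2$ and $\rho<\delta$, both conditions on $S$ follow from $S\ge C_3\rho^{1-n}$ for a suitable $C_3$. This proves \eqref{eq:all}.

Taking $\rho=8\eta$ in \eqref{eq:all} and using \eqref{eq:outer}, we obtain \eqref{eq:settle}.
\end{proof}

\begin{Lemma}\label{le:mono}
Let $(K^a)_{0<a<\bar\delta}$ be an increasing family of nonempty subsets of $D$, and let $\eta>0$ and $0<h\le1$. The set of $a\in(\eta,\bar\delta-\eta)$ with $d_H(K^{a+\eta},K^{a-\eta})>h$ has outer measure at most $C\eta h^{-n}$, where $C$ depends only on $D$.
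\end{Lemma}

\begin{proof}
Cover $D$ by $O(h^{-n})$ cubes $Q$ of diameter $h$, and put $a_Q=\inf\{a:K^a\cap Q\ne\emptyset\}$. If the distance exceeds $h$, then some $Q$ meets $K^{a+\eta}$ and misses $K^{a-\eta}$. Hence $|a-a_Q|\le\eta$.
\end{proof}

We can now state the main result.

\begin{Theorem}[Infinite-horizon averaging]\label{th:main}
Let $n\ge2$, and let Assumptions~\ref{as:1} and~\ref{as:2} hold. For almost every $\delta\in(0,\bar\delta)$ there are constants $C,\eps_0>0$ with the following properties.

i) The averaged funnel converges to its pattern. For $s\ge2$,
\begin{equation}\label{eq:m1}
d_H(R^\delta_s,P^\delta)\le Cs^{-\frac1{n(n-1)}}\log s .
\end{equation}

ii) For $0<\eps\le\eps_0$ and every $\phi_0$,
\begin{equation}\label{eq:m2}
\sup_{t\ge0}d_H\big(\mathcal R^{\eps,\delta}_t,R^\delta_{\eps t}\big)\le C\eps^{1/n^2}\log^2(1/\eps).
\end{equation}

iii) For $0<\eps\le\eps_0$, every $\phi_0$ and $t\ge C\eps^{-n}$,
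\begin{equation}\label{eq:m3}
d_H\big(\mathcal R^{\eps,\delta}_t,P^\delta\big)\le C\eps^{1/n}\log(1/\eps).
\end{equation}
The exceptional set of levels depends only on $F$, $U$, $R_0$ and $\bar\delta$. The constants may depend on $\delta$.
\end{Theorem}

\begin{proof}
For $j\ge1$ put
\[
h_j=2^{-j},\quad\eta_j=\frac{h_j^n}{j^2},\quad T_j=j\eta_j^{1-n},\quad\zeta_j=\frac{\eta_j}{T_j}=\frac{h_j^{n^2}}{j^{2n+1}}.
\]
Apply Lemma~\ref{le:mono} to the family $(P^a)$, and to the family $(R^a_s)$ for each integer $s\in[0,T_j]$. Outside a set of levels $\delta$ of measure $O(j^{-2})$, we obtain
\begin{align}
d_H(P^{\delta+9\eta_j},P^{\delta-9\eta_j})&\le h_j,\label{eq:b1}\\
d_H(R^{\delta+\zeta_j}_s,R^{\delta-\zeta_j}_s)&\le h_j,\quad s\in\mathbb Z\cap[0,T_j].\label{eq:b2}
\end{align}
By the Borel--Cantelli lemma, almost every $\delta$ is regular and satisfies \eqref{eq:b1} and \eqref{eq:b2} for all large $j$. Fix such a $\delta$.

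By \eqref{eq:fil}, the bound \eqref{eq:b2} extends to all real $s\in[0,T_j]$, with $Ch_j$ in place of $h_j$. For $s\ge T_j$ and large $j$, Theorem~\ref{th:settle} applies with $\eta=\eta_j\ge\zeta_j$. It places both sets $R^{\delta\pm\zeta_j}_s$ between the two patterns in \eqref{eq:b1}, so their distance is at most $h_j$.

Given a small $\eta$, take the largest $j$ with $\eta\le\zeta_j$. Then $j=O(\log(1/\eta))$ and $h_j^{n^2}=O(\eta j^{2n+1})$. Since $2n+1\le2n^2$, it follows that
\begin{equation}\label{eq:c1}
\sup_{s\ge0}d_H(R^{\delta+\eta}_s,R^{\delta-\eta}_s)\le C\eta^{1/n^2}\log^2(1/\eta).
\end{equation}
Taking instead the largest $j$ with $\eta\le\eta_j$, we get
\begin{equation}\label{eq:c2}
d_H(P^{\delta+9\eta},P^{\delta-9\eta})\le C\eta^{1/n}\log(1/\eta).
\end{equation}

For large $s$, part i) follows from \eqref{eq:settle} and \eqref{eq:c2} with $\eta=(C_0/s)^{1/(n-1)}$. For bounded $s$ it follows from Assumption~\ref{as:2}. Part ii) follows from \eqref{eq:br} and \eqref{eq:c1} with $\eta=c\eps$. Part iii) follows from \eqref{eq:br}, \eqref{eq:settle} and \eqref{eq:c2} with the same $\eta$.
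\end{proof}

\begin{Remark}
If no rate is required, only countably many levels need to be excluded. At every level we have $N(\rho)=O(\rho^{-n})$, and the proof of Theorem~\ref{th:settle} then gives \eqref{eq:settle} for $s\ge C_0\eta^{-n}$. The proof of Lemma~\ref{le:mono}, with $h=2^{-j}$ and $j\ge1$, shows that $a\mapsto P^a$ is continuous except at countably many values $a_Q$. Using \eqref{eq:fil} on bounded time intervals, we see that the left side of \eqref{eq:m2} tends to zero at every other level in $(0,\bar\delta)$.
\end{Remark}

\section{Optimality of the Exponents}

The exponent $1/n^2$ arose from two volume counts and a union bound. Nevertheless, it is attained by a single system at almost every level in an interval.

\begin{Theorem}[Optimality]\label{th:sharp}
For every $n\ge2$ there is a system \eqref{eq:sys} with single-valued $X$, $\Omega=\{1\}$, a polytope $U$, $R_0=\{0\}$ and $\phi_0=0$, which satisfies Assumptions~\ref{as:1} and~\ref{as:2} with $\bar\delta=3$ and has the following property. For almost every $\delta\in(1,2)$ and every $\alpha>0$,
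\begin{align}
&\limsup_{s\to\infty}\,s^{\frac1{n(n-1)}+\alpha}d_H(R^\delta_s,P^\delta)=\infty,\label{eq:s1}\\
&\limsup_{\eps\to0}\,\eps^{-\frac1{n^2}-\alpha}\sup_{t\ge0}d_H\big(\mathcal R^{\eps,\delta}_t,R^\delta_{\eps t}\big)=\infty,\label{eq:s2}\\
&\limsup_{\eps\to0}\,\eps^{-\frac1n-\alpha}\liminf_{t\to\infty}d_H\big(\mathcal R^{\eps,\delta}_t,P^\delta\big)=\infty.\label{eq:s3}
\end{align}
\end{Theorem}

\begin{proof}
The system contains long narrow tracks. Each is traversed at a speed comparable to the excess of $\delta$ over a threshold, so the travel time is very sensitive to $\delta$. A mast at the end of the track converts a gain of one unit of time into a displacement of order $h$. Step 1 constructs the system, and Step 2 shows that its oscillating part acts as an increase of the level. Steps 3 and 4 bound the travel time, and Steps 5 and 6 draw the conclusions.

In this proof $x=(p,z)\in\mathbb R^{n-1}\times\mathbb R$, $|p|$ is the maximum norm, and $\|x\|=|p|+|z|$. We call $z$ the height, and we let $U$ be the unit ball of $\|\cdot\|$.

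\emph{\textbf{Step 1:}} For each \emph{generation} $k\ge2$ put $\ell=2^{k^2}$ and
\[
J=\ell^{n-1},\quad h=\frac{2^{-k-4}}{10\ell},\quad\Delta=\frac h{4J},\quad V=(4\ell^n)^{n-1}.
\]
As $k\to\infty$,
\begin{equation}\label{eq:scales}
\Delta=h^{n+o(1)},\qquad V=h^{-n(n-1)+o(1)}.
\end{equation}

Define a polygonal path $\Gamma_k$ in $\mathbb R^{n-1}$ as follows. It runs row by row through the $V$ points of the fine grid $-10\Delta\{0,\dots,4\ell^n-1\}^{n-1}$, ending at $0$. It continues straight to $10he_1$, and then runs row by row through the $J$ points of the coarse grid $10h(e_1+\{0,\dots,\ell-1\}^{n-1})$. Finally, the whole path is translated by $2^{-k}e_1$.

The path is self-avoiding in a lattice of mesh $10\Delta$. Its closed $3h$-neighbourhood lies in the cube $|p-2^{-k}e_1|\le2^{-k-3}$, which is at a positive distance from the union of the cubes of the other generations. Let $p_{\rm in}$ be its starting point. Label the coarse points $q_{J-1},\dots,q_0$ in the order in which they are visited, and let $\Gamma^i$ be the part of the path from $p_{\rm in}$ to $q_i$. For $i'<i$, the point $q_{i'}$ is at distance at least $10h$ from $\Gamma^i$.

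For each $b_0\in4h\mathbb Z\cap[1,2]$ we form a \emph{module} of $J$ \emph{devices}. Device $i$, $0\le i<J$, has the base $b=b_0+4i\Delta$. It consists of points $\xi=(p_\xi,z_\xi)$ with weights $w(\xi)$:
\begin{itemize}
\item the \emph{riser} $\{p_{\rm in}\}\times[b,b+3\Delta]$, with weight $b$;
\item the \emph{track} $\Gamma^i\times\{b+3\Delta\}$, with weight $b$;
\item the \emph{mast}, formed by the points $(q_i,b+3\Delta+\sigma)$, $0\le\sigma\le h$, with weight $b-\sigma$.
\end{itemize}
Put $g_\xi(x)=w(\xi)+4\|x-\xi\|$ and
\[
g(x)=\min\Big\{z,\ \inf_\xi g_\xi(x)\Big\},
\]
where $\xi$ ranges over all devices of all generations. Since $z_\xi-w(\xi)\le3h$,
\begin{equation}\label{eq:gxi}
g_\xi(x)\ge z-3h+4|p-p_\xi|,
\end{equation}
where $h$ belongs to the generation of $\xi$. Thus $g$ is $4$-Lipschitz, $z-1/2\le g\le z$, and $g=z$ for $|p|\ge1$.

Let $\pi$ clip each coordinate of $p$ to $[-2,2]$, and define
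\begin{align*}
f(x)&=\big(\pi(p)-p,\ -g(x)\big),\\
X(\phi,x)&=\big\{f(x)+\Lambda(e_1\cos\phi+e_n\,p_1z\sin\phi)\big\},
\end{align*}
where $\Lambda\ge1$ is chosen in Step 2. The averaged map is $F=\{f\}$. All $3$-solutions from the origin satisfy $|p|\le5$ and $|z|\le4$. We compose $X$ with the projection of $x$ onto a much larger ball. Assumptions~\ref{as:1} and~\ref{as:2} then hold, and none of the solutions used below is affected.

If $(p,z)$ is an $a$-solution from the origin with $a\le3$, then so is $(\pi(p),z)$. When we ask whether a point with $|p|\le1$ can be reached at a given time, we may therefore assume that $|p|\le2$ throughout. There the inclusion \eqref{eq:av} reads $\|y'+g(y)e_n\|\le a$, and it implies
\begin{equation}\label{eq:cone}
|p'|+z'\le a-g(y).
\end{equation}

\emph{\textbf{Step 2:}} We choose $\Lambda$ so that the following holds. Let $\delta\in(1,2)$, let $\eta>0$ be small, and put $\eps=8\eta/\Lambda^2$. For every $(\delta+\eta)$-solution $\tilde y$ from the origin with $|p|\le2$, the system \eqref{eq:sys} at level $\delta$ has a solution with
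\begin{equation}\label{eq:real}
x(t)=\tilde y\big((1-4\eta)\eps t\big)+O(\eps),\qquad t\ge0 .
\end{equation}

This is the usual second-order drift of averaging theory \cite{Sanders}. Let $y(t)=(p,z)=\tilde y((1-4\eta)\eps t)$, and put
\begin{align*}
x=y&+\eps\Lambda(e_1\sin t-e_n\,p_1z\cos t)\\
&-\eps^2\Lambda^2\big(\tfrac14z\sin2t+\tfrac12p_1^2z\sin^2t\big)e_n .
\end{align*}
Then $x(0)=0$. Identify $X$ with its only element and note that $\eps\Lambda^2/2=4\eta$. For $\eps\Lambda^2\le1$, differentiation gives
\begin{align*}
\eps^{-1}\dot x-X(t,x)&=\eps^{-1}\dot y+(g(y)-4\eta z)e_n+O(\eps\Lambda)\\
&=(1-4\eta)\big(\tilde y'+g(y)e_n\big)\\
&\quad+4\eta(g(y)-z)e_n+O(\eta/\Lambda),
\end{align*}
with constants independent of $\Lambda$, $\eta$ and $\tilde y$. The norm of this vector is at most
\[
(1-4\eta)(\delta+\eta)+2\eta+O(\eta/\Lambda)\le\delta-\eta+O(\eta/\Lambda).
\]
We fix $\Lambda$ so large that this is at most $\delta$, which proves \eqref{eq:real}.

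\emph{\textbf{Step 3:}} The \emph{window} of a device with base $b$ is the interval $[b+\Delta,b+2\Delta]$. The windows of the devices with $i\le J-2$ fill at least $1/32$ of each interval $[b_0,b_0+4h]$. By Lebesgue's density theorem, almost every $\delta\in(1,2)$ lies in such a window for infinitely many generations. Fix such a $\delta$, for which Theorem~\ref{th:main} also holds, and fix a large generation of this kind. The device whose window contains $\delta$ is called \emph{current}. From now on, $b$ and $i$ refer to it.

Let $Z=\{x:g(x)<\delta<z\}$. By \eqref{eq:cone}, a $\delta$-solution that is above height $\delta$ and outside $Z$ satisfies
\begin{equation}\label{eq:fall}
|p'|\le-z'.
\end{equation}
For each $x\in Z$ there is a point $\xi$ with $g_\xi(x)<\delta<z$, and we call such a point \emph{active}. By \eqref{eq:gxi},
\begin{equation}\label{eq:shadow}
|p-p_\xi|+(z-\delta)\le3h,
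\end{equation}
where $h$ belongs to the generation of $\xi$.

An active point satisfies $w(\xi)<\delta<(4z_\xi-w(\xi))/3$. For a device of the current generation with base $b'$, this requires $b'<\delta<b'+4\Delta$ on the riser and the track, and $b'-h<\delta<b'+3h$ on the mast. Hence, in the current generation, only the current device and the masts of the current module can contain active points.

Let $G$ be the closed $3h$-neighbourhood of $\Gamma^i$. It is at a positive distance from the $3h$-neighbourhoods of the points $q_{i'}$ with $i'<i$, and from the cubes of the other generations. Consider a point
\begin{equation}\label{eq:slab}
x\in\operatorname{cl}Z,\qquad p\in G,\qquad\delta\le z\le b+4\Delta .
\end{equation}
Any $\xi$ that is active for points of $Z$ near $x$ belongs to the current device or to a mast of its module with index $i'>i$. On those masts $g_\xi(x)\ge b+4\Delta>\delta$. So only the current device contributes, and $g_\xi(x)\le\delta$ for one of its points $\xi$.

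If $\xi$ lies on the riser or the track, then $\|x-\xi\|\le\Delta/2$. If $\xi$ lies on the mast with parameter $\sigma$, then
\[
\sigma-\Delta\le\|x-\xi\|\le(2\Delta+\sigma)/4 .
\]
In that case $\sigma\le2\Delta$, $\|x-\xi\|\le\Delta$, and $z\ge b+5\Delta/2$. Consequently, every point \eqref{eq:slab} has these properties:
\begin{itemize}
\item[(a)] $p$ is within $\Delta$ of $\Gamma^i$, and $g(x)\ge b-2\Delta\ge\delta-4\Delta$;
\item[(b)] if $z=\delta$, then $|p-p_{\rm in}|\le\Delta$;
\item[(c)] if $z=b+4\Delta$, then $|p-q_i|\le\Delta$.
\end{itemize}

\emph{\textbf{Step 4:}} Let $\xi^*$ be the top of the current mast, and let $B^*=\xi^*+(h/8)U$. Consider the route that goes from the origin to $(p_{\rm in},0)$, then up to the riser, and then along the device to $\xi^*$. On this route $|g|\le b\le\delta-\Delta$, so it can be followed at speed $\Delta$, and one can rest at $\xi^*$. Its length is $O(1+\Delta V)$, because $hJ\le\Delta V$. Hence $\xi^*\in P^\delta$, and the first time $\tau$ at which $R^\delta_\tau$ meets $B^*$ satisfies
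\begin{equation}\label{eq:tau}
\tau=O(V+1/\Delta).
\end{equation}

Let $y=(p,z)$ be a $\delta$-solution from the origin with $|p|\le2$ and $y(\tau)\in B^*$. Let $s_1$ be the last time before $\tau$ with $z=\delta$, and let $s_2$ be the first time after $s_1$ with $z=b+4\Delta$. By \eqref{eq:fall}, both $y(s_1)$ and $y(s_2)$ lie in $\operatorname{cl}Z$.

For $s\in[s_1,\tau]$, let $\hat s$ be the last time in $[s_1,s]$ at which $y$ lies in $\operatorname{cl}Z$. By \eqref{eq:fall},
\begin{equation}\label{eq:last}
|p(s)-p(\hat s)|\le z(\hat s)-\delta .
\end{equation}
Together with \eqref{eq:shadow}, this places $p(s)$ in the closure of the union of the sets $\{|p-p_\xi|\le3h\}$, taken over the active points $\xi$ with their own values of $h$. Since $p$ is continuous and $p(\tau)\in G$, we conclude that $p(s)\in G$ on $[s_1,\tau]$.

By (a)--(c) and \eqref{eq:last}, during $[s_1,s_2]$ the curve $p$ stays within $4\Delta$ of $\Gamma^i$ and travels from within $\Delta$ of its start to within $\Delta$ of its end. Edges of $\Gamma^i$ without a common vertex are at least $10\Delta$ apart. Thus, for each interior vertex, the $4\Delta$-neighbourhoods of the parts of $\Gamma^i$ before and after it meet only in the $4\Delta$-neighbourhood of that vertex. The curve must therefore pass within $4\Delta$ of each of the $V$ fine grid points, and its length is at least $2\Delta(V-1)\ge\Delta V$.

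On $(s_1,s_2]$ we have $\delta-g\le4\Delta$ by (a). Integrating \eqref{eq:cone} and using $z(s_2)>z(s_1)$, we obtain
\begin{equation}\label{eq:long}
\tau\ge s_2-s_1\ge V/4 .
\end{equation}
So $R^\delta_{V/5}$ misses $B^*$, although $\xi^*\in P^\delta$. By \eqref{eq:scales}, this proves \eqref{eq:s1}.

\emph{\textbf{Step 5:}} Let $E$ be the set of times in $[s_1,s_2]$ at which $z'\ge-1/4$. Since $z'\le4\Delta$ and $z(s_2)>z(s_1)$, the rest of the interval has measure at most $16\Delta(s_2-s_1)$. By \eqref{eq:long}, the measure of $E$ is at least $V/8$.

Put $\beta=64/V\le1$, and multiply the speed of $y$ by $1+\beta$ on $E$. This saves a time of at least $\beta V/16=4$. On $E$ we have $g\ge1/2$, so $(1+\beta)z'+g\ge0$. By \eqref{eq:cone},
\begin{align*}
\|(1+\beta)y'+ge_n\|&=(1+\beta)(|p'|+z')+g\\
&\le\delta+\beta(\delta-g)\le\delta+4\beta\Delta .
\end{align*}
The accelerated curve is therefore a $(\delta+\eta)$-solution, where $\eta=256\Delta/V$.

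On $B^*$ we have $0\le g\le\delta-h/2$. So the curve can continue straight to $\xi^*$ at speed $h/2$ and then rest there. We obtain a $(\delta+\eta)$-solution $\tilde y$ with $\tilde y(s)=\xi^*$ for all $s\ge\tau-3$.

Apply Step 2 to $\tilde y$. By \eqref{eq:tau}, $\eta\tau\to0$ as $k\to\infty$, so $(1-4\eta)(\tau-1)\ge\tau-3$. At the time $t=(\tau-1)/\eps$, the set $\mathcal R^{\eps,\delta}_t$ thus contains a point within $O(\eps)$ of $\xi^*$, whereas $R^\delta_{\eps t}$ misses $B^*$. By \eqref{eq:scales}, $\eps=h^{n^2+o(1)}$. The distance between the two sets is therefore at least a fixed multiple of $h$, which proves \eqref{eq:s2}.

\emph{\textbf{Step 6:}} Let $\xi^{**}$ be the top of mast $i+1$ in the current module. We claim that no $\delta$-solution from the origin reaches $\xi^{**}+(h/8)U$.

Suppose that one does, with $|p|\le2$, and let $s_3$ be the last earlier time at which $z=b+4\Delta$. By \eqref{eq:fall}, $y(s_3)\in\operatorname{cl}Z$. The current riser and track contribute to $\operatorname{cl}Z$ only at heights up to $b+7\Delta/2$. Hence, from time $s_3$ on, only the masts of the module and the other generations are relevant. The continuity argument of Step 4 then keeps $p$ within $3h$ of $q_{i+1}$ from time $s_3$ on. In particular $p(s_3)\in G$, and (c) gives $|p(s_3)-q_i|\le\Delta$. This is impossible, because $|q_i-q_{i+1}|=10h$.

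By the claim and \eqref{eq:m1}, every point of $P^\delta$ is at $\|\cdot\|$-distance at least $h/8$ from $\xi^{**}$. On the other hand, $\delta+4\Delta$ lies in the window of device $i+1$. By the first paragraph of Step 4, some $(\delta+4\Delta)$-solution comes to rest at $\xi^{**}$. Step 2 with $\eta=4\Delta$ gives a solution of \eqref{eq:sys} that eventually stays within $O(\eps)$ of $\xi^{**}$, where now $\eps=h^{n+o(1)}$. This proves \eqref{eq:s3}.
\end{proof}

\section{Contraction and First-Order Accuracy}

Contraction \cite{Lohmiller,Forni} is used in \cite{QF} as a sufficient condition for retaining a pattern. The next theorem identifies it as the exact condition under which the H\"older dependence on the level becomes Lipschitz for all initial states. The converse direction is similar in spirit to the theorem that Lipschitz shadowing implies structural stability \cite{PT}.

\begin{Theorem}[Contraction]\label{th:contr}
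Let Assumption~\ref{as:1} hold and let $0<\eta_0<\delta$. Let $D_0$ be a compact convex set that is strongly forward invariant for \eqref{eq:av} at level $\delta+\eta_0$. The following statements are equivalent.

i) There are $K,\omega>0$ such that, for all $x,\tilde x\in D_0$ and $s\ge0$,
\[
d_H\big(R^\delta_s(x),R^\delta_s(\tilde x)\big)\le Ke^{-\omega s}|x-\tilde x| .
\]

ii) There is a constant $C$ such that, for all $x\in D_0$, $s\ge0$ and $0\le\eta\le\eta_0$,
\[
d_H\big(R^{\delta+\eta}_s(x),R^\delta_s(x)\big)\le C\eta .
\]
If they hold, then the left side of \eqref{eq:m2} is $O(\eps)$ for every $R_0\subset D_0$.
\end{Theorem}

\begin{proof}
Assume i), and choose $T>0$ with $Ke^{-\omega T}\le1/2$. Then the map $R^\delta_T$ halves Hausdorff distances between compact subsets of $D_0$. Let $R_0\subset D_0$ and $|a-\delta|\le\eta_0$. By \eqref{eq:fil}, the numbers $d_j=d_H(R^a_{jT},R^\delta_{jT})$ satisfy
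\[
d_{j+1}\le d_j/2+O(|a-\delta|).
\]
Using \eqref{eq:fil} again for the intermediate times, we get $\sup_sd_H(R^a_s,R^\delta_s)=O(|a-\delta|)$, uniformly in $R_0$. This proves ii), and the last assertion follows from Theorem~\ref{th:br}.

Assume ii). Lemma~\ref{le:jump}, with one jump at time $0$, shows that for nearby $x,\tilde x\in D_0$ and $s\ge1$,
\begin{equation}\label{eq:lip}
R^\delta_s(\tilde x)\subset R^{\delta+\kappa|x-\tilde x|}_s(x)\subset R^\delta_s(x)+C\kappa|x-\tilde x|\B .
\end{equation}
Fix an integer $N\ge6C^2\kappa^2$. Divide the segment from $x$ to $\tilde x$ into $N$ equal parts by points $x_0=x,\dots,x_N=\tilde x$, and put $E_j=R^\delta_j(x_j)$. Applying \eqref{eq:lip} to $x_{j-1}$ and $x_j$ gives
\[
E_j\subset R^\delta_1(E_{j-1})+\frac{C\kappa}N|x-\tilde x|\,\B .
\]
Hence every point of $E_N=R^\delta_N(\tilde x)$ is the endpoint of a broken $\delta$-solution from $x$, whose jumps occur at integer times and have size at most $C\kappa|x-\tilde x|/N$. By Lemma~\ref{le:jump} and ii), that point lies within $3C^2\kappa^2|x-\tilde x|/N\le|x-\tilde x|/2$ of $R^\delta_N(x)$.

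By symmetry, $d_H(R^\delta_N(x),R^\delta_N(\tilde x))\le|x-\tilde x|/2$ for nearby points. Since $D_0$ is convex, the same holds for all points of $D_0$. Iterating this estimate and using \eqref{eq:fil} gives i).
\end{proof}

\begin{Remark}
Statement ii) says that the system $\dot x\in\eps F_\delta(x)+\eps^2U$ is approximated by its first-order average with error $O(\eps)$ for all time. Thus, once second-order terms are admitted in the model, contraction is necessary as well as sufficient for uniform first-order accuracy on $D_0$.
\end{Remark}

\section{Application in Funnel Computation}

To certify an uncertain gait, one has to compute its averaged funnel. The simplest method is the set-valued Euler scheme with step $\eps$,
\[
Y_0=R_0,\qquad Y_{j+1}=\bigcup_{y\in Y_j}\big(y+\eps F_\delta(y)\big).
\]
For Lipschitz inclusions, its classical error bound \cite{DF} grows exponentially with the horizon. At almost every level the error is in fact small for all time.

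\begin{Corollary}
Let $n\ge2$, and let Assumptions~\ref{as:1} and~\ref{as:2} hold. For almost every $\delta\in(0,\bar\delta)$ there is a constant $C$ such that, for all small $\eps$,
\[
\sup_{j\ge0}d_H(Y_j,R^\delta_{j\eps})\le C\eps^{1/n^2}\log^2(1/\eps),
\]
and $d_H(Y_j,P^\delta)\le C\eps^{1/n}\log(1/\eps)$ whenever $j\ge C\eps^{-n}$.
\end{Corollary}

\begin{proof}
For large $c$, every Euler polygon is a $(\delta+c\eps)$-solution. Conversely, by convexity, the samples of a $(\delta-c\eps)$-solution at the times $j\eps$ form an Euler sequence. Hence $R^{\delta-c\eps}_{j\eps}\subset Y_j\subset R^{\delta+c\eps}_{j\eps}$, and the claims follow from \eqref{eq:settle}, \eqref{eq:c1} and \eqref{eq:c2}.
\end{proof}

\section{Conclusion}

For Lipschitz geometrically periodic systems with full-dimensional uncertainty, boundedness of the averaged funnel is enough for averaging on the infinite horizon at almost every uncertainty level. In dimension $n\ge2$, the optimal exponent is $1/n^2$ for the uniform error, $1/n$ for the ultimate error, and $1/(n(n-1))$ for the approach to the pattern.

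Several questions are left open: i) whether the logarithmic factors can be removed; ii) whether the exponents improve for smooth vector fields or for a Euclidean ball $U$, since our example has a Lipschitz field and a polyhedral $U$; and iii) whether a similar theorem holds when the uncertainty acts only through a bracket-generating family of directions.

\end{document}
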